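\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\begin{document}

\title{\bf A short proof of consistency for sequential scaled sparse factor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential scaled sparse factor regression (SESS) estimates a sparse, low-rank coefficient matrix by running a Lasso on each leading left singular vector of the response matrix. We give a short proof of the main consistency theorem of Zheng, Li, Wu and Wang, with all six error bounds, the same constants and the same probability. The main observation is that, at the prescribed penalty level, a nonzero Lasso solution fits the estimated factor no better than the true vector does, and so cannot have a larger $L_1$-norm. This one comparison gives the cone condition and also controls the unit rank matrices with no remainder terms. The proof is nonasymptotic once the sample size and the number of responses exceed an explicit constant. A separate addendum covers a bounded number of responses, a case that the original argument does not reach.
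\end{abstract}

\section{Introduction}

When many responses are regressed on many predictors, the association is often carried by a few latent factors, each involving a few predictors. Methods for recovering such a structure are of two kinds. Some penalize the coefficient matrix as a whole \citep{BSW}, while others extract its unit rank layers one at a time \citep{SEED,MDC}. The SESS method of \citet{SESS} is of the second kind. Its main guarantee, Theorem 1 of that paper, bounds six estimation and prediction errors in every layer.

The only proof of this theorem known to us is the original one. It imports an eigenvector perturbation argument from Lemma 6 of \citet{SEED}, the argument for Theorem 3 of \citet{YZ}, and a basic inequality of \citet{SZ}. The resulting bounds are then multiplied, and terms of smaller order are dropped at several stages.

In this article, we keep the natural order of that proof, from the noise to the factors to the Lasso, and simplify it in three ways. First, the cone condition comes from comparing two residuals, which shows that the Lasso solution has no larger $L_1$-norm than the true vector. The Lasso basic inequality is not needed. Second, the same comparison, together with the fact that the Lasso fit is no longer than its response, makes the three matrix bounds instances of one triangle inequality. No product of two errors appears. Third, the factor bound is read off from a single identity, with exactly the stated constant. From outside we use only Weyl's inequality, the optimality conditions of the Lasso, and two textbook facts about Gaussian matrices.

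Several ingredients are due to others. The passage from an $L_1$ comparison to a cone is standard for constrained $L_1$ minimization \citep{CRT}. Our point is the elementary one that the comparison also holds for the penalized estimator used here. The sign restriction and the way the invertibility factors are applied come from \citet{YZ}, and the factor bound is a residual argument in the manner of \citet{DK} and \citet{Wedin}. All of these steps are proved below.

Section \ref{sec2} recalls the model and the estimator. Section \ref{sec3} states the results, and Section \ref{sec4} comments on their scope. The proofs are in the Supplementary Material.

\section{Sequential scaled sparse factor regression}\label{sec2}

\subsection{Model setting}

Let $Y=XC^*+E$, where $X$ is a fixed $n\times p$ matrix with columns of length $\sqrt n$, and the $n\times q$ matrix $E$ has independent $N(0,\Sigma)$ rows. The coefficient matrix has the decomposition
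\[
C^*=\sum_{k=1}^{r^*}C_k^*,\qquad C_k^*=u_k^*v_k^{*T},
\]
in which the vectors $Xu_k^*/\sqrt n$ are orthonormal and the $v_k^*$ are orthogonal. Put $\lambda_k=\|v_k^*\|_2^2/q$, arranged in decreasing order, and $\lambda_k=0$ for $k>r^*$. Let $S_k$ be the support of $u_k^*$, and write
\[
s=\max_k|S_k|,\qquad P=n^{-1}X^TX,\qquad \epsilon=\frac{\sqrt n+\sqrt q}{\sqrt{nq}}.
\]

\subsection{Estimation by SESS}

Let $\hat Z_k$ be an eigenvector for the $k$th largest eigenvalue of $YY^T$, with length $\sqrt n$. As in \citet{SESS}, its sign is chosen so that $\hat Z_k^TXu_k^*\ge0$. The $k$th layer is estimated by
\[
\hat u_k\in\arg\min_u\Big\{\frac{\|\hat Z_k-Xu\|_2^2}{2n}+\omega_k\|u\|_1\Big\},\qquad
\hat v_k=\frac1nY^T\hat Z_k,\qquad \hat C_k=\hat u_k\hat v_k^T .
\]
Any minimizer may be taken.

\section{Theoretical properties}\label{sec3}

The four conditions below involve positive constants $d_\lambda,\gamma_u,U,V,F_1,F_2$ and $\xi>1$.

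\begin{condition}\label{c1}
$\lambda_k-\lambda_{k+1}\ge d_\lambda$ for $1\le k\le r^*$.
\end{condition}

\begin{condition}\label{c2}
The eigenvalues of $\Sigma$ are at most $\gamma_u^2$.
\end{condition}

\begin{condition}\label{c3}
$\|u_k^*\|_2\le U$ and $\|v_k^*\|_2\le V\sqrt q$ for $1\le k\le r^*$.
\end{condition}

\begin{condition}\label{c4}
For $m=1,2$ and $1\le k\le r^*$, we have $F_m\|h\|_m\le|S_k|^{1/m}\|Ph\|_\infty$ for all $h\in\mathcal G_-(\xi,S_k)$, where
\[
\mathcal G_-(\xi,S)=\{h:\ \|h_{S^c}\|_1\le\xi\|h_S\|_1\ne0,\ \ h_j(Ph)_j\le0\text{ for all }j\notin S\}.
\]
\end{condition}

These are the conditions of \citet{SESS}, except that we drop an unused lower bound on $\Sigma$ and correct a misprint. Their Condition 2 prints $\gamma_u$ for $\gamma_u^2$, whereas their proofs use $\|\Sigma^{1/2}\|_2\le\gamma_u$, in agreement with Condition 3 of \citet{SEED}. The printed condition implies ours when $\gamma_u\ge1$. For small $\gamma_u$ the square is necessary, as an example in the Supplementary Material shows.

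\begin{proposition}[Consistency of latent factors]\label{p1}
Assume Conditions \ref{c1} and \ref{c3}, and that
\begin{equation}\label{large}
\min(n,q)\ge q_0:=(104\,V^3\gamma_u/d_\lambda^2)^2 .
\end{equation}
On the event $\mathcal E=\{\|E\|_2\le2\gamma_u(\sqrt n+\sqrt q)\}$, every $k\le r^*$ satisfies
\[
n^{-1/2}\|\hat Z_k-Xu_k^*\|_2\le4\sqrt{\lambda_1}\,\gamma_u\epsilon/d_\lambda .
\]
\end{proposition}

Thus the error in the response of each Lasso is small in Euclidean norm. This is much more than the usual bound on its correlations with the predictors, and the next result takes advantage of it.

\begin{proposition}[Lasso with a small Euclidean error]\label{p2}
Assume Condition \ref{c4}. Let $\hat Z_k$ be any vector of length $\sqrt n$ with $n^{-1/2}\|\hat Z_k-Xu_k^*\|_2\le\delta<\omega_k$. Then
\begin{gather}
\|\hat u_k\|_1\le\|u_k^*\|_1,\qquad \|X\hat u_k\|_2\le\sqrt n,\label{size}\\
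\|\hat u_k-u_k^*\|_2\le\frac{\sqrt s\,(\omega_k+\delta)}{F_2},\qquad
\frac{\|X(\hat u_k-u_k^*)\|_2}{\sqrt n}\le\frac{\sqrt s\,(\omega_k+\delta)}{\sqrt{F_1}}.\label{err}
\end{gather}
\end{proposition}

The inequalities \eqref{size} bound the size of the estimator without reference to its error. For this reason Theorem 1 of \citet{SESS}, stated next, follows with no remainder terms.

\begin{theorem}[Consistency of sequential estimation]\label{t1}
Assume Conditions \ref{c1}--\ref{c4}. Let $\tilde C>4\sqrt{\lambda_1}\gamma_u/d_\lambda$ and $\omega_k=\tilde C\epsilon(\xi+1)/(\xi-1)$, and put
\[
C_u=\frac{2\tilde C\xi}{(\xi-1)F_2},\qquad
\tilde C_u=\frac{2\tilde C\xi}{(\xi-1)\sqrt{F_1}},\qquad
C_v=\Big(\frac{4\lambda_1}{d_\lambda}+2\Big)\gamma_u .
\]
There is an $n_0$, depending only on $d_\lambda,\gamma_u,V$, such that for $n\ge n_0$ and all $p,q$, with probability at least $1-e^{-n/2}$, every $k\le r^*$ satisfies
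\begin{align}
\|\hat u_k-u_k^*\|_2&\le C_u\sqrt s\,\epsilon,\tag{a}\\
n^{-1/2}\|X\hat u_k-Xu_k^*\|_2&\le\tilde C_u\sqrt s\,\epsilon,\tag{b}\\
q^{-1/2}\|\hat v_k-v_k^*\|_2&\le C_v\epsilon,\tag{c}\\
q^{-1/2}\|\hat C_k-C_k^*\|_F&\le(VC_u+UC_v)\sqrt s\,\epsilon,\tag{d}\\
\|\hat Z_k\hat v_k^T-XC_k^*\|_F&\le(V\tilde C+C_v)(\sqrt n+\sqrt q),\tag{e}\\
\|X\hat C_k-XC_k^*\|_F&\le(V\tilde C_u+C_v)\sqrt s\,(\sqrt n+\sqrt q).\tag{f}
\end{align}
\end{theorem}

The original proof treats $\epsilon^2$ as $o(\epsilon)$, so it assumes that $q\to\infty$ along with $n$. This is also the only regime in which the rate $\epsilon$ tends to zero. There \eqref{large} eventually holds, and the two propositions followed by three short steps replace the whole of the original proof. Since the original statement does not exclude bounded $q$, we settle that case too, in an addendum on which nothing else depends.

\section{Discussion}\label{sec4}

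The proof gives slightly more than the theorem. Condition \ref{c4} is used only on the smaller cone $\mathcal G_-(1,S_k)$, whatever value of $\xi$ enters the penalty. Moreover, under \eqref{large} the six bounds hold deterministically on $\mathcal E$, so they extend to any noise for which this event is likely. Like the original theorem, ours concerns the Lasso at the prescribed level $\omega_k$. It does not address the data-driven penalty or the choice of rank.

\begin{thebibliography}{99}
\bibitem[Bahadori et al.(2016)]{SEED} Bahadori, M. T., Zheng, Z., Liu, Y. and Lv, J. (2016). Scalable interpretable multi-response regression via SEED. arXiv:1608.03686.
\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bunea et al.(2012)]{BSW} Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40, 2359--2388.
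\bibitem[Cand\`es et al.(2006)]{CRT} Cand\`es, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 1207--1223.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.
\bibitem[Davis and Kahan(1970)]{DK} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\bibitem[Mishra et al.(2017)]{MDC} Mishra, A., Dey, D. K. and Chen, K. (2017). Sequential co-sparse factor regression. \emph{J. Comput. Graph. Statist.} 26, 814--825.
\bibitem[O'Rourke et al.(2013)]{OVW} O'Rourke, S., Vu, V. and Wang, K. (2013). Random perturbation of low rank matrices: improving classical bounds. arXiv:1311.2657.
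\bibitem[Seelmann(2020)]{See} Seelmann, A. (2020). Unifying the treatment of indefinite and semidefinite perturbations in the subspace perturbation problem. arXiv:2006.16102.
\bibitem[Sun and Zhang(2012)]{SZ} Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika} 99, 879--898.
\bibitem[Wedin(1972)]{Wedin} Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.
\bibitem[Ye and Zhang(2010)]{YZ} Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{J. Mach. Learn. Res.} 11, 3519--3540.
\bibitem[Zheng et al.(2020)]{SESS} Zheng, Z., Li, Y., Wu, J. and Wang, Y. (2020). Sequential scaled sparse factor regression. arXiv:2011.08521.
\end{thebibliography}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
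\begin{center}{\large\bf Supplementary Material}\end{center}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $d=d_\lambda$ and $\sigma_j=\sqrt{\lambda_j}$. We fix $k\le r^*$, omit it from the notation, and rescale:
\begin{gather*}
A=\frac{XC^*}{\sqrt{nq}},\qquad W=\frac E{\sqrt{nq}},\qquad \hat A=A+W,\qquad D=\frac X{\sqrt n},\\
z=Du^*,\qquad \hat z=\frac{\hat Z}{\sqrt n},\qquad
b=\frac{v^*}{\sqrt q}=A^Tz,\qquad \hat b=\frac{\hat v}{\sqrt q}=\hat A^T\hat z .
\end{gather*}
The unit vectors $z$ and $\hat z$ are the $k$th left singular vectors of $A$ and $\hat A$, with singular values $\sigma=\|b\|$ and $\hat\sigma=\|\hat b\|$. Let $\theta\in[0,\pi/2]$ be the angle between them, and put
\[
\eta=2\gamma_u\epsilon,\qquad \rho=2\sigma_1\eta/d .
\]
Then $\mathcal E=\{\|W\|\le\eta\}$, and on this event $|\hat\sigma-\sigma|\le\eta$ by Weyl's inequality. Note also that $d\le\sigma^2\le\sigma_1^2\le V^2$.

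\subsection*{Proof of Proposition \ref{p1}}

We must show that $\|\hat z-z\|\le\rho$. By \eqref{large}, $26\sigma_1^3\eta\le d^2$. In particular $\eta\le\sigma_1$ and $6\sigma_1\eta<d$, and so $|\hat\sigma^2-\sigma^2|\le3\sigma_1\eta$. The equation $\hat A\hat b=\hat\sigma^2\hat z$ can be written as
\[
(\hat\sigma^2I-AA^T)\hat z=W\hat b+AW^T\hat z .
\]
Project both sides onto $z^\perp$. This subspace is invariant under $AA^T$, whose eigenvalues on it are at distance at least $d$ from $\sigma^2$. Hence
\[
(d-3\sigma_1\eta)\sin\theta\le\eta\big(\hat\sigma+\max_{j\ne k}\sigma_j\big)\le\eta(\sigma_1+\sigma_2+\eta)\le3\sigma_1\eta ,
\]
and therefore
\[
\|\hat z-z\|\le\tan\theta\le\frac{\sin\theta}{1-\sin\theta}\le\frac{\eta(\sigma_1+\sigma_2+\eta)}{d-6\sigma_1\eta}\le\rho .
\]
The last inequality is equivalent to $\eta(d+12\sigma_1^2)\le d(\sigma_1-\sigma_2)$, which holds because $13\sigma_1^2\eta\le d^2/(2\sigma_1)\le d(\sigma_1-\sigma_2)$. \qed

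\subsection*{Proof of Proposition \ref{p2}}

Let $e=\hat z-D\hat u$. The optimality conditions of the Lasso are
\[
\|D^Te\|_\infty\le\omega,\qquad \hat u_j(D^Te)_j=\omega|\hat u_j|\quad\text{for all }j .
\]
If $\hat u\ne0$, some column of $D$ has inner product $\pm\omega$ with $e$. The columns are unit vectors, so $\|e\|\ge\omega\ge\|\hat z-Du^*\|$. Thus $u^*$ fits at least as well as the minimizer $\hat u$, which forces $\|\hat u\|_1\le\|u^*\|_1$. If $\hat u=0$, this inequality is trivial. Also $e^TD\hat u=\omega\|\hat u\|_1\ge0$, so $\|D\hat u\|\le\|D\hat u+e\|=1$. This proves \eqref{size}.

Let $h=\hat u-u^*$. By \eqref{size}, $\|h_{S^c}\|_1\le\|u^*\|_1-\|\hat u_S\|_1\le\|h_S\|_1$. Since $Ph=D^T(\hat z-z)-D^Te$, we also have
\[
\|Ph\|_\infty\le\omega+\delta,\qquad h_j(Ph)_j\le(\delta-\omega)|h_j|\le0\quad\text{for }j\notin S .
\]
So either $h=0$ or $h\in\mathcal G_-(1,S)\subset\mathcal G_-(\xi,S)$. Condition \ref{c4} gives $\|h\|_m\le s^{1/m}(\omega+\delta)/F_m$ for $m=1,2$. Together with $\|Dh\|^2\le\|h\|_1\|Ph\|_\infty$, this proves \eqref{err}. \qed

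\subsection*{Proof of Theorem \ref{t1}}

Assume \eqref{large}. The case $q<q_0$ is treated in the addendum.

\smallskip
\textit{Step 1. The noise.} Write $E=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. We use two standard facts. The first is $\mathbb E\|G\|\le\sqrt n+\sqrt q$ \citep[Theorem II.13]{DS}. The second is that $\mathbb P\{f(G)>\mathbb Ef(G)+t\}\le e^{-t^2/2}$ for $t>0$ and any $f$ that is $1$-Lipschitz in the Frobenius norm \citep[Theorem 5.6]{BLM}. In particular,
\begin{equation}\label{conc}
\mathbb P\{f(G)>\mathbb Ef(G)+\sqrt n+\sqrt q\}\le\tfrac12e^{-n/2}.
\end{equation}
Taking $f(G)=\|G\|$ gives $\mathbb P(\mathcal E)\ge1-\frac12e^{-n/2}$. We work on $\mathcal E$, which does not depend on $k$.

\smallskip
\textit{Step 2. The vectors.} By Proposition \ref{p1}, $\|\hat z-z\|\le\rho\le\tilde C\epsilon$. Apply Proposition \ref{p2} with $\delta=\tilde C\epsilon$. Since $\omega+\delta=2\tilde C\xi\epsilon/(\xi-1)$, the bounds \eqref{err} are (a) and (b). Bound (c) follows from
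\begin{equation}\label{vb}
\|\hat b-b\|\le\|A^T(\hat z-z)\|+\|W^T\hat z\|\le\sigma_1\rho+\eta=C_v\epsilon .
\end{equation}

\textit{Step 3. The matrices.} For any vectors $\hat a$ and $a$,
\[
\|\hat a\hat b^T-ab^T\|_F=\|(\hat a-a)b^T+\hat a(\hat b-b)^T\|_F\le V\|\hat a-a\|+C_v\epsilon\|\hat a\| .
\]
Take $(\hat a,a)$ to be $(\hat u,u^*)$, $(\hat z,z)$ and $(D\hat u,z)$ in turn. By \eqref{size},
\[
\|\hat u\|\le\|\hat u\|_1\le\|u^*\|_1\le\sqrt s\,U,\qquad \|\hat z\|=1,\qquad \|D\hat u\|\le1\le\sqrt s .
\]
The three choices give (d), (e) and (f), respectively. \qed

\subsection*{The square in Condition \ref{c2}}

Take $p=r^*=1$, $q=n$, $u^*=1$ and $\Sigma=\gamma I$, and let $X$ and $v^*$ be vectors of ones, so that $\lambda_1=d=1$. The vector $A^T(\hat z-z)$ is parallel to $b$, and $\|W^T(\hat z-z)\|=O_{\mathbb P}(1/n)$ by Proposition \ref{p1}. Since $W^Tz\sim N(0,\gamma I/n^2)$, the component of $\hat b-b$ orthogonal to $b$ has length $(1+o_{\mathbb P}(1))\sqrt{\gamma/n}$. The condition as originally printed would allow $\gamma_u=\gamma$, and (c) would then bound this length by $12\gamma/\sqrt n$. That fails for $\gamma<1/144$.

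\subsection*{Addendum: a bounded number of responses}

Let $q<q_0$. Now $\eta$ need not be small. In the spirit of \citet{OVW}, we use the fact that the noise is weaker on the signal subspace. Let $Q$ be the orthogonal projection onto the column space of $A$. Apply \eqref{conc} to $f(G)=\|QG\|_F$, whose mean is at most $\sqrt{r^*q}$. With probability at least $1-e^{-n/2}$, the event $\mathcal E$ occurs and
\[
\|QW\|_F\le(1+\tau)\eta/2,\qquad \tau=\sqrt{r^*q_0/n}.
\]
We work on this event. Here $\tau\to0$ as $n\to\infty$, because $r^*\le V^2/d$. Put $M=(2\sigma_1^2-d)^{1/2}$, so that $M^2\ge\sigma_1^2+\sigma_2^2$.

\smallskip
\textit{Case 1: $\sigma_1\rho\ge M$.} Crude bounds suffice. With $z_j=Du_j^*$, and since $0\le z^T\hat z\le1$,
\[
\|A^T(\hat z-z)\|^2=\sigma^2(1-z^T\hat z)^2+\sum_{j\ne k}\sigma_j^2(z_j^T\hat z)^2\le M^2\le\sigma_1^2\rho^2 ,
\]
so \eqref{vb} holds. As $\omega>\rho\ge1$, the Lasso solution is zero for every unit response, in particular for both $\hat z$ and $z$. Proposition \ref{p2}, applied to the response $z$ with $\delta=\tilde C\epsilon$, therefore gives \eqref{size} and \eqref{err} for $\hat u$. Bounds (a)--(d) and (f) follow as before, and (e) follows from
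\[
\|\hat z\hat b^T-zb^T\|_F\le\hat\sigma+\sigma\le2\sigma_1+\eta\le V\rho+(\sigma_1\rho+\eta)\le(V\tilde C+C_v)\epsilon .
\]

\textit{Case 2: $\sigma_1\rho<M$.} We show that $\|\hat z-z\|\le\rho$, after which Steps 2 and 3 apply unchanged. Let $\psi=\arcsin(\rho/2)<\pi/4$. Since $d\le\sigma\sigma_1$, we have $\eta/\sigma\le\sin\psi$, and in particular $\hat\sigma>0$. Let $\phi\in[0,\pi/2]$ be the angle between the lines spanned by the right singular vectors $y=b/\sigma$ and $\hat y=\hat b/\hat\sigma$.

Put $\Delta=\hat A^T\hat A-A^TA$. For orthonormal $x,x'$ we have $\|Ax\|^2+\|Ax'\|^2\le M^2$. The Cauchy--Schwarz inequality then gives
\begin{align*}
|x^T\Delta x'|&=\big|(Ax)^TQWx'+(Ax')^TQWx+x^T(W^TW-\tfrac12\eta^2I)x'\big|\\
&\le M\|QW\|_F+\tfrac12\eta^2\le\tfrac12(1+\tau)\eta(M+\eta)=:\mu .
\end{align*}
Let $c=d/(2\sigma_1^2)$. Then $M^2=2\sigma_1^2(1-c)$, $\eta=c\sigma_1\rho<cM$ and $\cos^2\psi>(1+c)/2$, whence
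\[
\frac{2\mu}{d\sin2\psi}=(1+\tau)\frac{M+\eta}{2\sigma_1\cos\psi}<(1+\tau)\sqrt{1-c^2}.
\]
Since $c\ge d/(2V^2)$, the right side is below $1$ once $n$ exceeds a constant depending only on $d,\gamma_u,V$. Lemma \ref{l1} with $N=A^TA$ now gives $\phi<\psi$, and Lemma \ref{l2} gives $|\theta-\phi|\le\psi$. Thus $\|\hat z-z\|=2\sin(\theta/2)\le2\sin\psi=\rho$. \qed

\subsection*{Lemmas for the addendum and their proofs}

The first lemma is a form of the $\sin2\theta$ theorem of \citet{DK}, proved by their reflection argument. See \citet{See} for related bounds that depend on the two ends of the spectrum of the perturbation.

\begin{lemma}\label{l1}
Let $N$ and $\Delta$ be symmetric. Suppose that the $k$th eigenvalue $\lambda$ of $N$ is simple and at distance at least $d$ from the others, and that $|x^T\Delta x'|\le\mu$ for all orthonormal $x,x'$. If $0<\psi\le\pi/4$ and $0\le2\mu<d\sin2\psi$, then the lines spanned by the $k$th eigenvectors of $N$ and $N+\Delta$ make an angle less than $\psi$.
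\end{lemma}

\begin{proof}
Taking for $x,x'$ the normalized sum and difference of two orthonormal eigenvectors of $\Delta$ shows that its eigenvalues differ by at most $2\mu<d$. By Weyl's inequality, the $k$th eigenvalue of $N+t\Delta$ is therefore simple for $0\le t\le1$. Let $y_t$ be a corresponding unit eigenvector. The angle $\phi_t$ between the lines of $y_t$ and $y_0$ is continuous in $t$.

The reflection $R=2y_ty_t^T-I$ commutes with $N+t\Delta$. Hence $NR-RN=2t(y_tw^T-wy_t^T)$, where $w$ is the component of $\Delta y_t$ orthogonal to $y_t$, and $\|w\|\le\mu$. Since $y_0^TRy_0=\cos2\phi_t$,
\[
d\sin2\phi_t\le\|(N-\lambda I)Ry_0\|=\|(NR-RN)y_0\|\le2\mu<d\sin2\psi .
\]
So $\phi_t$, which starts at $0$, never reaches $\psi$.
\end{proof}

\begin{lemma}\label{l2}
The left and right angles defined above satisfy $\sigma\sin|\theta-\phi|\le\|W\|$.
\end{lemma}

\begin{proof}
Put $\alpha=z^T\hat z$ and $\beta=y^T\hat y$, and consider the linear functional
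\[
\ell(B)=\alpha\,\hat z^TB(y-\beta\hat y)-\beta\,(z-\alpha\hat z)^TB\hat y .
\]
The singular vector equations give $\ell(\hat A)=0$ and $\ell(A)=\sigma(\alpha^2-\beta^2)$. Therefore
\[
\sigma\sin(\theta+\phi)\sin|\theta-\phi|=|\ell(W)|\le\|W\|(\cos\theta\sin\phi+\cos\phi\sin\theta)=\|W\|\sin(\theta+\phi).
\]
If $\sin(\theta+\phi)=0$, then $\theta=\phi$ and there is nothing to prove. Otherwise divide by it.
\end{proof}

\end{document}
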